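# The Spectrum and the Screening Boundary of the Fused Mean-variance Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**: The fused mean-variance filter of Yan and Tang adds the dependence scores obtained by cutting the response into $3,4,\ldots,K$ equally likely slices. This paper asks how much the sum can see that no one of its slicings can. (i) The sum is a quadratic form of rank about $3K^2/\pi^2$, and we determine all its nonzero eigenvalues up to absolute constants. The intermediate ones obey a Weyl law, and the smallest are governed by integers without small prime factors. (ii) Over Hölder classes, we find the order of the largest dependence with score zero, and the exponent of the smallest score above that level. (iii) We derive the screening boundary of the filter. For Lipschitz dependence and $K=\lceil n^{1/3}\rceil$ it has exact order $n^{-3/4}(\log p)^{1/4}$, although each single slicing is blind to some dependence of order $n^{-2/3}$.

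*Some key words*: Farey fractions; Fused mean-variance; Rank consistency; Slicing; Ultrahigh dimensional data; Weyl law.

## 1 Introduction

Feature screening reduces a very large set of predictors by ranking their marginal associations with a response. Fan & Lv (2008) ranked by Pearson correlation. Cui, Li & Zhong (2015) introduced the model-free mean-variance index MV for a categorical response. A continuous response can be made categorical by slicing, and Cook & Zhang (2014) and Mai & Zou (2015) found it useful to fuse several slicings. Yan & Tang (2016) combined these ideas in the fused mean-variance filter (FMV), which they implement with all slice numbers from $3$ to $K=\lceil n^{1/3}\rceil$.

The available theory does not explain what this fusion gains. Yan & Tang assume that every single slicing already separates active from inactive predictors, by a margin exceeding $(K\log p/n)^{1/2}$. Cui & Zhong (2018) found the null distribution for one slicing, and Heller et al. (2016) proved consistency of tests that aggregate over partitions. The quantity $6\,{\rm MV}$ is the coefficient of Dette, Siburg & Stoimenov (2013) and Chatterjee (2021), and the power of its neighbour and kernel estimators has been studied closely (Lin & Han, 2023; Auddy, Deb & Nandy, 2024; Azadkia & Dette, 2026). For an estimator based on one partition into $K$ blocks, Ngou et al. (2026) obtain approximation error $O(K^{-2\beta})$ under $\beta$-Hölder smoothness. To our knowledge, no earlier result shows that fusion detects uniformly weaker dependence than its finest slicing can resolve.

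We show that it does so by a power of $K$, and we identify the power. The cut points of the slicings are the Farey fractions of order $K$, of which there are about $3K^2/\pi^2$. The filter therefore responds to structure at scales down to $K^{-2}$. The difficulty is to determine how strongly it responds in the worst case.

Several ideas come from other fields. Coprime grids are used to gain resolution in signal processing (Vaidyanathan & Pal, 2011). Power sums of Farey gaps go back to Hall (1970). Boca & Radziwiłł (2020) studied the spectrum of the large sieve matrix, a different operator built from point evaluations at Farey fractions. Our Lemma 2 is an overlap estimate of a kind familiar from Duffin & Schaeffer (1941).

Section 2 expresses the filter through an operator, and Section 3 states the results. Section 4 works out an example, and Section 5 describes what remains open. All proofs are in the Appendix.

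## 2 Method

### 2.1 Motivation

Let $X$ and $Y$ have continuous distribution functions. Put $U=F_Y(Y)$, $V=F_X(X)$ and
$$f_x(u)=\mathbb P(V\le x\mid U=u)-x .$$
Each $f_x$ belongs to $L_0^2$, the space of square integrable functions on $[0,1]$ with mean zero. Let $P_S$ average a function over each slice $[(g-1)/S,g/S)$. For $K\ge4$, the population indices are
$${\rm MV}=\int_0^1\|f_x\|^2dx,\qquad {\rm MV}^S=\int_0^1\|P_Sf_x\|^2dx,\qquad {\rm FMV}=\sum_{S=3}^K{\rm MV}^S .$$

Consider the operator $T_K=\sum_{S=3}^KP_S$ on $L^2_0$. Writing $G(u)=\int_0^uf$, its quadratic form is
$$\mathcal E(f)=\sum_{S=3}^KS\sum_{g=1}^S\Big\{G\Big(\frac gS\Big)-G\Big(\frac{g-1}S\Big)\Big\}^2,\tag{2.1}$$
and ${\rm FMV}=\int\mathcal E(f_x)\,dx$. Thus the eigenvalues of $T_K$ are the weights that fusion gives to different patterns of dependence.

Call the reduced fractions $a/q\in[0,1]$ with $q\le K$ *nodes*, and the intervals between consecutive nodes *cells*. Consecutive nodes $a/q<a'/q'$ satisfy
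$$a'q-aq'=1,\qquad q+q'>K\tag{2.2}$$
(Hardy & Wright, 2008, Chapter III), so their cell has length $1/(qq')$.

**LEMMA 1.** *(i) The range of $T_K$ consists of the functions in $L_0^2$ that are constant on cells. Its dimension is $N=\sum_{q=2}^K\varphi(q)\sim3K^2/\pi^2$, where $\varphi$ is Euler's function.*

*(ii) ${\rm FMV}=0$ if and only if $X$ is independent of the cell containing $U$.*

### 2.2 Estimation procedure

We study the estimator of Yan & Tang with sample quantiles. Order a sample of size $n$ so that $U_1<\cdots<U_n$. For each $S$, cut the indices into $S$ consecutive blocks, with the $g$th cut within one of $ng/S$. Let $\Pi_S$ be the $n\times n$ matrix that averages over these blocks, and set
$$M=\sum_{S=3}^K(\Pi_S-\Pi_1),\qquad e(x)=\big(I(V_i\le x)\big)_{i\le n}.$$
The fused statistic is
$$\widehat{\rm FMV}=\frac1{n^2}\sum_{l=1}^ne(V_l)^\top M\,e(V_l).\tag{2.3}$$
It depends only on ranks. Given predictors $X_1,\ldots,X_p$, the filter keeps the $d_n<n$ predictors with the largest $\widehat{\rm FMV}_j$.

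## 3 Theoretical properties

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants may depend on fixed parameters, but not on $K$, $n$, $p$ or the law of the data. Let $\lambda_1\ge\cdots\ge\lambda_N>0$ be the nonzero eigenvalues of $T_K$.

**THEOREM 1** (Spectrum). *(i) For all $K\ge4$ and $1\le i\le N$, with $m=N+1-i$ and absolute constants,*
$$\lambda_i\asymp\frac1K\left\{\frac{K+m\log(K^2/m)}{K+i}\right\}^2 .$$
*(ii) If $i/K\to\infty$ and $i/K^2\to0$, then $\lambda_i\sim 2K^3/(3\pi^2i^2)$.*

A single slicing has fewer than $K$ nonzero eigenvalues. Fusion replaces this cutoff by a decay like $i^{-2}$ that continues to indices of order $K^2$. The smallest eigenvalue has order $K^{-3}$, and on the order of $K/\log K$ eigenvalues are that small. The logarithm reflects the density of integers without small prime factors.

Now fix $0<\beta\le1$ and $L>0$. Let $\mathcal H$ be the class of laws for which a version of $f_x$ satisfies
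$$|f_x(u)-f_x(v)|\le L|u-v|^\beta\quad\text{for all }x,u,v.$$
This is a quantitative form of the continuity condition of Yan & Tang. Define the *blind radius*, the *least score*, and a comparison function by
$$b_K=\sup_{\mathcal H}\{{\rm MV}:{\rm FMV}=0\},\qquad \Psi_K(\rho)=\inf_{\mathcal H}\{{\rm FMV}:{\rm MV}\ge\rho\},$$
$$\psi_K(\rho)=\min(K\rho,\;K^3\rho^{1+1/\beta}).$$

**THEOREM 2** (Resolution). *(i) We have*
$$b_K\asymp\begin{cases}K^{-4\beta},&\beta<1/2,\\ K^{-2}\log K,&\beta=1/2,\\ K^{-1-2\beta},&\beta>1/2.\end{cases}$$
*(ii) There is $\rho_0>0$ such that $\Psi_K(\rho)\lesssim\psi_K(\rho)$ for $0<\rho\le\rho_0$. Conversely, for fixed $\epsilon,\eta>0$ and all large $K$,*
$$\Psi_K(\rho)\ge K^{-\eta}\psi_K(\rho)\ \text{ if }\rho\ge K^\epsilon b_K,\qquad \Psi_K(\rho)\gtrsim\psi_K(\rho)\ \text{ if }\rho\ge K^{\epsilon-3\beta}.$$

The lower bounds in (ii) do not follow from the eigenvalues alone. One must also show that a Hölder function cannot hide in the null space or among the small eigenvalues.

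For screening, let $\mathcal D$ be the active set and put
$$\rho_n=\left(\frac{\log p}{n^2K^3}\right)^{\beta/(2+2\beta)}.$$
We use two conditions.

- **(C1)** All marginal distribution functions are continuous. The law of $(X_j,Y)$ is in $\mathcal H$ for $j\in\mathcal D$, and $X_j$ is independent of $Y$ for $j\notin\mathcal D$.
- **(C2)** $K\asymp n^\kappa$ with $0<\kappa\le1/3$, $\log n=o(\log p)$, $\log p\le K$, and $\rho_n\ge K^\epsilon b_K$ for some $\epsilon>0$.

Condition (C1) allows any number of active predictors and any dependence among predictors. The last part of (C2) keeps $\rho_n$ above the blind radius. For $K=\lceil n^{1/3}\rceil$ it holds whenever $\beta>1/8$.

**THEOREM 3** (Screening Boundary). *Assume (C2).*

*(i) Fix $\eta>0$. If (C1) holds and $\min_{j\in\mathcal D}{\rm MV}_j\ge n^\eta\rho_n$, then*
$$\mathbb P\Big(\min_{j\in\mathcal D}\widehat{\rm FMV}_j>\max_{j\notin\mathcal D}\widehat{\rm FMV}_j\Big)\to1 .$$
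*If $\rho_n\ge K^{\epsilon-3\beta}$, the factor $n^\eta$ can be replaced by a sufficiently large constant.*

*(ii) There are $c>0$ and models satisfying (C1), with $\mathcal D=\{1\}$ and ${\rm MV}_1=c\rho_n$, in which more than $n$ inactive predictors outrank $X_1$ with probability tending to one.*

Part (i) gives sure screening whenever $d_n\ge|\mathcal D|$, while in part (ii) screening fails for every $d_n<n$. For $K=\lceil n^{1/3}\rceil$, the boundary is therefore $(\log p/n^3)^{\beta/(2+2\beta)}$. This holds up to constants when $\beta>1/2$, and up to a factor $n^{o(1)}$ when $1/8<\beta\le1/2$.

## 4 An example

For $0<a\le1$ and an integer $\nu\ge1$, the copula density $1+a\cos(2\pi\nu u)(1-2x)$ has
$$f_x(u)=a\,x(1-x)\cos(2\pi\nu u),\qquad {\rm MV}=a^2/60 .\tag{4.1}$$
It belongs to $\mathcal H$ if $2a\nu^\beta\le L$. Taking $\nu=S$ gives ${\rm MV}^S=0$ with ${\rm MV}\asymp S^{-2\beta}$. So every slicing in the filter is blind to some member of $\mathcal H$ with ${\rm MV}\gtrsim K^{-2\beta}$. Table 1 compares this level with the results of Section 3.

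**Table 1.** Orders of MV when $K=\lceil n^{1/3}\rceil$.

| $\beta$ | Invisible to a single slicing | Screening boundary $\rho_n$ | Blind radius $b_K$ |
|---|---|---|---|
| $1$ | $n^{-2/3}$ | $n^{-3/4}(\log p)^{1/4}$ | $n^{-1}$ |
| $3/4$ | $n^{-1/2}$ | $n^{-9/14}(\log p)^{3/14}$ | $n^{-5/6}$ |
| $1/2$ | $n^{-1/3}$ | $n^{-1/2}(\log p)^{1/6}$ | $n^{-2/3}\log n$ |
| $1/4$ | $n^{-1/6}$ | $n^{-3/10}(\log p)^{1/10}$ | $n^{-1/3}$ |

## 5 Discussion

Fusion is usually presented as a way to avoid choosing the number of slices. Our results show that it also changes the order of the weakest dependence that is always detected. They bear on the choice of slice scheme as well. Any $K$ slicings with at most $K$ slices each create at most $K^2$ cells. By convexity and the construction in the proof of Theorem 2(i), their blind radius is $\gtrsim K^{-4\beta}$. Equally likely slices attain this order exactly when $\beta<1/2$.

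Theorem 3 gives the boundary of this filter, and is not a minimax bound over all procedures. We have not removed the factor $K^{-\eta}$ between $b_K$ and $K^{-3\beta}$. Nor have we treated screening at or below the blind radius, where the randomness of the sample quantiles may matter. The results are asymptotic, and no simulations were run.

## Appendix

**Proof of Lemma 1.** Since $G(0)=0$, (2.1) vanishes exactly when $G$ vanishes at every node. The node $1/2$ is supplied by $S=4$. So the null space of $T_K$ consists of the functions with zero integral on each cell, and its orthogonal complement is as stated. Applying this to $f_x$ for almost every $x$ gives (ii). ∎

In Lemmas 2 and 3, functions are extended with period one and $|\cdot|$ denotes Lebesgue measure on the circle. We use the divisor bound $d^*=\max_{S\le K}d(S)=K^{o(1)}$, where $d(S)$ counts the divisors of $S$.

**LEMMA 2.** *Fix $c>0$. Let $S$ be a random integer in $[cK,K]$ with all point probabilities at most $w$. Let $\mu$ be the law of $g/S$, where $g$ is uniform on $\{0,\ldots,S-1\}$ given $S$. For $0<h<1$ and measurable $\Omega$,*
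$$\mu\big(\Omega+[0,h)\big)\ge\frac{|\Omega|}2-\frac{Cwd^*}{hK}.$$

**Proof of Lemma 2.** The function $\phi(u)=\mu[u,u+h)/h$ has mean one. Its $k$th Fourier coefficient has modulus at most $\mathbb P(S\text{ divides }k)\min\{1,1/(\pi|k|h)\}$. Let $S'$ be an independent copy of $S$. Since $\sum_{l\ne0}\min\{1,(\pi ly)^{-2}\}\le2/y$ for $y>0$, Parseval's identity gives
$$\|\phi-1\|^2\le\mathbb E\frac2{h\,{\rm lcm}(S,S')}\le\frac{2\,\mathbb E\gcd(S,S')}{hc^2K^2}\lesssim\frac{wd^*}{hK}.$$
The last step uses $\sum_{S'\le K}\gcd(S,S')\le Kd(S)$. Hence $\phi\ge1/2$ outside a set of measure $O\{wd^*/(hK)\}$. Fubini's theorem gives $\mu(\Omega+[0,h))\ge\int_\Omega\phi$, which proves the claim. ∎

**LEMMA 3.** *Fix $\epsilon,\eta>0$. Let $f\in L_0^2$ satisfy $|f(u)-f(v)|\le L\max(|u-v|,K^{-2})^\beta$ on $[0,1]$, and put $r=\|f\|^2$. For large $K$:*

*(i) if $r\ge K^\epsilon\max(K^{-4\beta},K^{-1-2\beta})$, then $\mathcal E(f)\ge K^{-\eta}\psi_K(r)$;*

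*(ii) if $r\ge K^{\epsilon-3\beta}$, then $\mathcal E(f)\gtrsim\psi_K(r)$.*

**Proof of Lemma 3.** *Step 1: choice of a level.* The hypothesis of (ii) implies that of (i). Put $A_0=4LK^{-\beta}$. For $S>K/2$ we have $|f-P_Sf|\le A_0/2$. So if $\{|f|>A_0\}$ carries half of $\int f^2$, then $\mathcal E(f)\ge Kr/16$ and we are done.

Otherwise $\{\sqrt r/2\le|f|\le A_0\}$ carries at least $r/4$. As $\sum l^{-2}<2$, some level $A=2^{l-2}\sqrt r\le A_0$, with $1\le l\lesssim\log K$, satisfies
$$\sigma:=|\{|f|\ge A\}|\ge r/(32l^2A^2).$$
Put $H=1/\lceil(8L/A)^{1/\beta}\rceil$ and $\tau=AH/32$. Then $H\asymp A^{1/\beta}\gtrsim r^{1/(2\beta)}$ and $K^{-2}\le H\le1/(2K)$.

Divide $[0,1]$ into intervals of length $H$, and *mark* those meeting $\{|f|\ge A\}$. Their total length is at least $\sigma$. On a marked interval $J$, $f$ has constant sign and $|f|\ge A/2$. Hence
$$\text{for each real }y,\quad |G-y|\ge4\tau\ \text{ on the first or the last quarter of }J.\tag{A.1}$$
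Moreover,
$$K^3\tau^2\sigma\gtrsim K^3H^2r/l^2\gtrsim K^3r^{1+1/\beta}\,4^{l/\beta}/l^2\gtrsim\psi_K(r).\tag{A.2}$$

We also have $\sigma\gtrsim rH^{-2\beta}/\log^2K$. In case (i), use $H\le1/K$ if $\beta\ge1/2$ and $H\gtrsim r^{1/(2\beta)}$ otherwise. In case (ii), use the latter bound. For large $K$ this gives
$$\sigma HK^2\ge K^{\epsilon/2}\ \text{ in case (i)},\qquad \sigma H^2K^3\ge K^{\epsilon/2}\ \text{ in case (ii)}.\tag{A.3}$$

*Step 2: proof of (i).* We use slice numbers that are linked through large common divisors. Fix an integer $k>2/\eta$ and put $z=K^{1/k}$. Let $S=n_1\cdots n_k$, with independent factors uniform on the integers in $(z/2,z]$. Then $2^{-k}K<S\le K$, and the point probabilities of $S$ are at most $(3d^*)^k/K$. Therefore
$$\gamma:=\mathbb E\|P_Sf\|^2\le K^{-1+o(1)}\mathcal E(f).\tag{A.4}$$

Put $G_S(u)=\int_0^uP_Sf$ and $\bar G=\mathbb EG_S$. Then $G_S=G$ at multiples of $1/S$, and $\|\bar G'\|^2\le\gamma$. If $s$ divides $S$, then $G_S-G_s$ vanishes at multiples of $1/s$, and its derivative has norm at most $\|P_Sf\|$. Thus $\|G_S-G_s\|\le\|P_Sf\|/s$.

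The Efron–Stein inequality states that ${\rm var}\,W\le\sum_i\mathbb E(W-W_i)^2$ when $W$ is a function of independent variables and $W_i$ does not depend on the $i$th (Boucheron, Lugosi & Massart, 2013, Theorem 3.1). Apply it at each $u$ with $W_i=G_{S/n_i}(u)$, and integrate:
$$\mathbb E\|G_S-\bar G\|^2\lesssim z^2K^{-2}\gamma .$$
As in Gallagher (1967), Cauchy–Schwarz on each slice gives $S^{-1}\sum_{g=0}^{S-1}D(g/S)^2\le2\|D\|^2+2S^{-2}\|D'\|^2$ for absolutely continuous $D$. Taking $D=G_S-\bar G$ and $\mu$ as in Lemma 2, we obtain
$$\int(G-\bar G)^2d\mu\lesssim z^2K^{-2}\gamma .\tag{A.5}$$

Suppose the marked intervals with $\int_J|\bar G'|>\tau$ have total length at least $\sigma/2$. Then $\gamma\ge\sigma\tau^2/(2H^2)\ge K^2\tau^2\sigma$.

Otherwise the remaining marked intervals have total length at least $\sigma/2$. By (A.1), each has a quarter on which $|G-\bar G|\ge3\tau$. Apply Lemma 2 with $h=H/8$ to the union of the left halves of these quarters. Its error term is $K^{o(1)}/(HK^2)=o(\sigma)$ by (A.3). So the left side of (A.5) is $\gtrsim\tau^2\sigma$.

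In both cases $\gamma\gtrsim z^{-2}K^2\tau^2\sigma$. Now (A.2), (A.4) and $2/k<\eta$ give (i).

*Step 3: proof of (ii).* Here we use consecutive slice numbers. Put $h=H/\log^2K$ and $\omega(u)=\int_u^{u+2h}|f|$. Then $|\{\omega>\tau\}|\le4h^2r/\tau^2=o(\sigma)$. For $t\in[1/K,2/K]$ define
$$\Omega_t=\{u:|G(u+t)-G(u)|\ge4\tau,\ \omega(u)\le\tau,\ \omega(u+t)\le\tau\}.$$
For a marked $J$, the points $v$ with $v-J\subset[1/K,2/K]$ form an interval of length at least $1/(2K)$. Apply (A.1) with $y=G(v)$ and sum over $J$. After removing the points where $\omega$ is large, we get
$$K\int_{1/K}^{2/K}|\Omega_t|\,dt\ge\sigma/8-o(\sigma).$$

Let $\mathcal S_t=\{S:t\le1/S\le t+h\}\subset[K/3,K]$. By (A.3), $hK^2\to\infty$, so $\mathcal S_t$ has at least $hK^2/7$ elements. If $S\in\mathcal S_t$ and $x\in\Omega_t+[0,h)$, then $|G(x+1/S)-G(x)|\ge2\tau$. Apply Lemma 2 with $S$ uniform on $\mathcal S_t$. Its error term is $K^{o(1)}/(h^2K^3)=o(\sigma)$, so
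$$\sum_{S\in\mathcal S_t}\|P_Sf\|^2\ge\frac{hK^2}7\cdot\frac{K^2}9\cdot4\tau^2\Big\{\frac{|\Omega_t|}2-o(\sigma)\Big\}.$$
Each $S$ belongs to $\mathcal S_t$ for a set of $t$ of length at most $h$. Integrating over $t$ gives $\mathcal E(f)\gtrsim K^3\tau^2\sigma$, and (A.2) completes the proof. ∎

For the sample statistic, define
$$Z=n\widehat{\rm FMV}-\tfrac16{\rm tr}M,\qquad r(x)=\|f_x\|^2,\qquad v_x=(f_x(U_i))_{i\le n},\qquad Q(x)=v_x^\top Mv_x .$$

**LEMMA 4.** *Let $K\lesssim n^{1/3}$ and $\log n\le t\le K$. Let $x_l$ be $V_l$ rounded up to the grid of mesh $1/\lceil e^{4t}\rceil$. With probability at least $1-Ce^{-2t}$,*
$$\frac1n\sum_l\Big\{\frac{Q(x_l)}2-CK^2r(x_l)\Big\}-CK^{3/2}\sqrt t\le Z\le\frac2n\sum_lQ(x_l)+CK^{3/2}\sqrt t,$$
*and, at every grid point $x$, the entries of $v_x$ have empirical variance at least $r(x)/2-Ct/n$.*

**Proof of Lemma 4.** The matrix $M$ is positive semidefinite and annihilates constants. It satisfies
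$$\|M\|\le K,\qquad {\rm tr}M\le K^2,\qquad \|M\|_F^2\le K^3,\qquad M_{ii}={\rm tr}M/n+O(K^3/n^2).$$
Fix $x$. Given the $U_i$, the vector $\zeta=e(x)-x\mathbf 1-v_x$ has independent centred entries bounded by one, and
$$e(x)^\top Me(x)=Q(x)+2v_x^\top M\zeta+\zeta^\top M\zeta .$$
Each of the following holds with probability at least $1-Ce^{-6t}$.

- By Hoeffding's inequality, $2|v_x^\top M\zeta|\le C\sqrt{KtQ(x)}\le Q(x)/2+C'Kt$.
- By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), $\zeta^\top M\zeta$ is within $C(\|M\|_F\sqrt t+\|M\|t)\lesssim K^{3/2}\sqrt t$ of its conditional mean.
- By Hoeffding's and Bernstein's inequalities, the entries of $v_x$ have average $O(\sqrt{t/n})$ and mean square between $r(x)/2-Ct/n$ and $2r(x)+Ct/n$.

The third statement gives the variance bound. It also shows that the conditional mean
$$\sum_iM_{ii}\{x(1-x)+(1-2x)v_{x,i}-v_{x,i}^2\}$$
equals $x(1-x){\rm tr}M+O(K^{3/2}\sqrt t)$, minus a number in $[0,CK^2r(x)]$.

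Take a union bound over the grid. With probability at least $1-n^2e^{-4t}$, no two $V_l$ share a grid interval, and then $e(V_l)=e(x_l)$ for all $l$. Finally, $n^{-1}\sum_lx_l(1-x_l)=1/6+O(\sqrt{t/n})$ with probability at least $1-2e^{-2t}$. Substitution in (2.3) proves the lemma. ∎

**Proof of Theorem 1.** Except in Step 2, take $f$ in the range of $T_K$. Then $G$ is linear on cells and is determined by its $N$ values at interior nodes. By (2.2),
$$\|f\|^2=\sum_{\rm cells}qq'\{G(a/q)-G(a'/q')\}^2.\tag{A.6}$$
We may assume $K$ is large. We use two standard sieve bounds (Halberstam & Richert, 1974, Chapter 2). For $2\le y\le K$, at most $CK/\log y$ integers up to $K$ have no prime factor $\le y$. For an absolute $\delta>0$ and $2\le y\le K^\delta$, at least $cK/\log y$ such integers lie in $(K/2,K]$.

*Step 1: a general upper bound.* The node $a/q$ is a cut point only for multiples of $q$, and the multiples up to $K$ sum to at most $K^2/q$. The cell $I$ to its right has $|I|\ge1/(qK)$ and $\int_IG^2\ge|I|G(a/q)^2/4$. Hence
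$$\mathcal E(f)\le4\sum_{a/q}\frac{K^2}qG(a/q)^2\le16K^3\|G\|^2 .$$
The form $\|G\|^2$ on $L_0^2$ has eigenvalues $(\pi i)^{-2}$. By the min–max principle and $\|T_K\|\le K$,
$$\lambda_i\lesssim K^3/(K+i)^2.\tag{A.7}$$

*Step 2: proof of (ii).* Fix a large integer $B$ and put $\nu=Bi$. Round every cut point in (2.1) down to a multiple of $1/\nu$. Call the resulting form $\mathcal E'$ and its eigenvalues $\lambda'_l$.

Each form is the squared norm of a map $f\mapsto(\sqrt S\int_If)_I$, with $I$ ranging over the original or the rounded slices. The difference of these maps has squared Hilbert–Schmidt norm at most $2K^3/\nu$. With $s=\lceil i/\sqrt B\rceil$, Weyl's inequality for singular values gives
$$\sqrt{\lambda'_{i+s}}-2B^{-1/4}K^{3/2}/i\le\sqrt{\lambda_i}\le\sqrt{\lambda'_{i-s}}+2B^{-1/4}K^{3/2}/i.\tag{A.8}$$

For $0\le a<\nu$, say that $S$ *hits* $a$ if some $g/S$ lies in $[a/\nu,(a+1)/\nu)$. Equivalently, the fractional part of $-Sa/\nu$ is less than $S/\nu$. By Dirichlet's theorem, $a/\nu$ is within $1/(b\sqrt\nu)$ of a reduced fraction with denominator $b\le\sqrt\nu$.

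Let $S$ run through $b$ consecutive integers starting at $S_0$. The points $-Sa/\nu$ modulo one are then within $1/b$ of $b$ equally spaced points, and $S/\nu$ varies by at most $1/b$. So these integers include $bS_0/\nu+O(1)$ hits.

Call $a$ *regular* if $b>b_0=\nu^{3/4}K^{-1/2}$. There are $O(b_0\sqrt\nu)=o(\nu)$ other indices. For regular $a$ we have $\nu/K=o(b)$ and $b=o(K)$. Summing over blocks of length $b$ gives, uniformly,
$$d_a:=\sum_{S\text{ hits }a}S=\frac{K^3}{3\nu}+O\Big(\frac{K^2}b+\frac{bK^2}\nu\Big)\sim\frac{K^3}{3\nu}.$$
Since $\sum_ad_a=\sum_SS^2\sim K^3/3$, the other indices have total weight $o(K^3)$.

Let $W_{aa'}$ be the sum of $S$ over slices whose left and right endpoints round to $a/\nu$ and $a'/\nu$ modulo one. The row and column sums of $W$ are the $d_a$. As a form in $(G(a/\nu))_a$, $\mathcal E'$ has matrix $2\,{\rm diag}(d_a)-W-W^\top$.

The values of $S$ contributing to one entry of $W$ lie in an interval of length $2K^2/\nu$. For regular $a$, this interval contains at most
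$$\{2K^2/(\nu b)+2\}\{bK/\nu+O(1)\}=o(K^2/\nu)$$
hits. So every entry of a regular row is $o(K^3/\nu)$, and the Euclidean norm of that row is also $o(K^3/\nu)$. The nuclear norm of $W$ is at most the sum of its row norms, which is $o(K^3)$.

The matrix of $\mathcal E'$ therefore differs from $2K^3/(3\nu)$ times the identity by a matrix of nuclear norm $o(K^3)$. All but $o(\nu)$ eigenvalues of this difference are $o(K^3/\nu)$. The form $\nu^{-1}\sum_aG(a/\nu)^2$ on $L_0^2$ has nonzero eigenvalues $\{2\nu\sin(\pi l/(2\nu))\}^{-2}$, $1\le l<\nu$. By min–max, for $l=i\pm s$,
$$\lambda'_l\sim\tfrac23K^3\{2\nu\sin(\pi l/(2\nu))\}^{-2}.$$
Insert this in (A.8) and let $B\to\infty$ to obtain (ii).

*Step 3: lower bound at the bottom.* By (A.6),
$$\|f\|^2\le4K\sum_{S=3}^KS\sum_gG(g/S)^2.$$
Suppose that, on each grid $\{g/S\}$, either $G$ vanishes or its consecutive zeros are at most $1/R$ apart. Cauchy–Schwarz between consecutive zeros then gives
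$$\|f\|^2\le4K^3R^{-2}\mathcal E(f).\tag{A.9}$$
The case $R=1$ needs no constraints, so $\lambda_N\ge1/(4K^3)$.

For an integer $2\le R\le K$, let $\mathcal M$ be the set of minimal elements of $\{R,\ldots,K\}$ under divisibility. Require $G$ to vanish at all nodes with denominator below $R$, and at the multiples of $\lfloor s/R\rfloor/s$ for each $s\in\mathcal M$. Every $S\ge R$ has a divisor in $\mathcal M$, so (A.9) holds. There are at most $R^2+2R|\mathcal M|$ constraints.

By minimality, every prime factor of $s\in\mathcal M$ exceeds $s/R$. Thus either $s\le\sqrt{RK}$, or $s$ has no prime factor $\le\sqrt{K/R}$. The sieve bound gives $|\mathcal M|\lesssim K/\log(2K/R)$. Consequently, at most $CRK/\log(2K/R)$ nonzero eigenvalues are below $R^2/(4K^3)$.

Put $y=K^2/m>2$ and $R=\lfloor c(m/K)\log y\rfloor$, with $c$ small. If $R\ge2$, then $\log(2K/R)\ge\frac12\log y$, so the preceding count is less than $m$. If $R<2$, use the bound on $\lambda_N$. In both cases,
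$$\lambda_{N+1-m}\gtrsim K^{-3}\{1+(m/K)\log(K^2/m)\}^2.\tag{A.10}$$

*Step 4: upper bound at the bottom.* Let $z$ be an integer with $z_0\le z\le K/100$, where $z_0$ is a large constant. There is a set $\mathcal Q$ of integers in $(K/2,K]$ such that, with $\varpi$ denoting primes,
$$K/\log z\lesssim|\mathcal Q|\le K/1000,\qquad \sum_{\varpi\mid q}\frac1\varpi\le\frac1{20z}\quad(q\in\mathcal Q).$$
If $z^2>K^\delta$, take primes. Otherwise take integers with no prime factor $\le z^2$. By Markov's inequality, at most $20z\sum_{\varpi>z^2}K/\varpi^2\le20K/z$ of these violate the second condition. Discard them, and any surplus.

For $q\in\mathcal Q$, call a numerator $a$ coprime to $q$ *useful* if the node following $a/q$ has denominator $q'>K/1000$ with $q'\notin\mathcal Q$. By (2.2), $q'$ determines $a$. So at most $K/500\le q/250$ coprime numerators are not useful.

Choose at least $q/(3z)$ disjoint runs of $2z$ consecutive numerators in $\{1,\ldots,q-1\}$. Discard runs containing a numerator not coprime to $q$, or more than $z/2$ that are not useful. This removes at most $q/(20z)+q/(125z)$ runs, leaving at least $q/(4z)$.

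On each remaining run, let $G$ equal $\alpha\min(l,2z+1-l)$ at its $l$th node, with a separate coefficient $\alpha$ for each run. Let $G=0$ at all other nodes. A node with denominator $q>K/2$ lies only on the grid $S=q$, so $\mathcal E(f)\lesssim Kz\sum\alpha^2$. Each run has at least $z/2$ useful nodes with $|G|\ge|\alpha|z/2$, and $G$ vanishes at their right neighbours. So (A.6) gives $\|f\|^2\gtrsim K^2z^3\sum\alpha^2$.

Hence at least $c_1K^2/(z\log z)$ nonzero eigenvalues are at most $C/(Kz^2)$. Choose $z=\min(\lfloor cy/\log y\rfloor,\lfloor K/100\rfloor)$ with $c$ small. If $z\ge z_0$, this count is at least $m$, which proves the reverse of (A.10). If $z<z_0$, then $m\asymp K^2$.

*Step 5: proof of (i).* Since (ii) holds along every admissible sequence, there are $C_0$ and $0<c_0\le1/10$ such that $\lambda_i\gtrsim K^3/i^2$ for $C_0K\le i\le c_0K^2$. Monotonicity and (A.7) give $\lambda_i\asymp K^3/(K+i)^2$ for all $i\le c_0K^2$. This is (i) in that range, because $m\asymp K^2$.

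For $i>c_0K^2$, (i) says that (A.10) is sharp. This follows from Step 4 when $z\ge z_0$, and from (A.7) when $m\asymp K^2$. ∎

**Proof of Theorem 2.** (i) If ${\rm FMV}=0$, almost every $f_x$ has mean zero on each cell $I$, so $|f_x|\le L|I|^\beta$ there. Conversely, for small $c$, the choice
$$f_x(u)=c\,x(1-x)|I|^\beta\sin\{2\pi(u-\inf I)/|I|\},\qquad u\in I,$$
defines a law in $\mathcal H$ with ${\rm FMV}=0$. Thus $b_K\asymp\sum_I|I|^{1+2\beta}$.

By (2.2), a cell has length at least $1/(qK)$ for either endpoint denominator $q$, and at most $2/(qK)$ for the smaller one. Therefore
$$b_K\asymp K^{-1-2\beta}\sum_{q\le K}\varphi(q)q^{-1-2\beta}.$$
Partial summation with $\sum_{q\le y}\varphi(q)\asymp y^2$ gives (i).

(ii) In (4.1) take $a^2=60\rho$ and $\nu=\lfloor\{L/(2a)\}^{1/\beta}\rfloor$. Then $\|P_Sf_x\|\le aS/\nu$ and ${\rm MV}^S\le\rho$, which gives the upper bound.

For the lower bounds, note that $\psi_K(r)/r$ is nondecreasing. If ${\rm MV}\ge\rho$, then $\int r(x)I\{r(x)\ge\rho/2\}dx\ge\rho/2$. Apply Lemma 3, with $\epsilon/2$ and $\eta/2$, to each such $f_x$ and integrate. ∎

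**Proof of Theorem 3.** Put $\Delta=K^{3/2}\sqrt{\log p}$. By (C2), $K^{-4+\epsilon}\lesssim\rho_n^{1/\beta}\lesssim K^{-2}$ and $n\gtrsim K^3$. It follows that
$$n\psi_K(\rho_n)\asymp\Delta,\qquad n\rho_n\gtrsim\log p,\qquad \Delta/\rho_n\gtrsim K^{2+\epsilon}.\tag{A.11}$$
By Chernoff's bound, with probability tending to one,
$$U_{i'}-U_i\le\{2(i'-i)+C\log n\}/n\quad\text{for all }i<i'.\tag{A.12}$$
In particular, each block of slicing $S$ then spans a $U$-interval of length at most $3/S$.

(i) Apply Lemma 4 to all $p$ predictors with $t=\log p$. Every inactive predictor has $Z\le C\Delta$.

Consider an active predictor with ${\rm MV}\ge\rho=B\rho_n$, where $B$ is $n^\eta$ or a large constant. Take a grid point $x$ with $r(x)\ge\rho/4$. Let $\tilde f$ be the step function $u\mapsto f_x(U_{\lceil nu\rceil})$ minus its mean. By Lemma 4 and (A.11), $\|\tilde f\|^2\ge r(x)/4\ge\rho_n$. By (A.12), $\tilde f$ satisfies the continuity hypothesis of Lemma 3 with $3L$ in place of $L$.

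The sum of the centred entries of $v_x$ over a block is within $2$ of $n\int\tilde f$ over the corresponding slice. The block has at most $2n/S$ elements. Hence
$$Q(x)\ge\frac n4\mathcal E(\tilde f)-C\ge c\,\theta\,\frac{\Delta}{\rho_n}\,r(x)-C.$$
Here $\theta=K^{-\eta'}$ for a fixed $0<\eta'<\min(\eta,\epsilon)$, by Lemma 3(i). If $\rho_n\ge K^{\epsilon-3\beta}$, Lemma 3(ii) allows $\theta=1$. In both cases $K^2=o(\theta\Delta/\rho_n)$.

Monotonicity of conditional distribution functions gives $\int|f_x-f_{x'}|\le2|x-x'|$, so $r$ is $4$-Lipschitz. Before the sample is ordered, the variables $r(x_l)I\{r(x_l)\ge\rho/4\}$ are therefore independent, lie in $[0,1]$, and have mean at least $\rho/2$. Their average is at least $\rho/4$, except with probability $e^{-n\rho/16}\le p^{-2}$.

Lemma 4 now gives $Z\ge(c\theta B-C)\Delta$ for all active predictors simultaneously, with probability tending to one. This exceeds the inactive bound once $\theta B$ is large.

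(ii) Let $(X_1,Y)$ follow (4.1) with $a^2=60c\rho_n$ and $\nu=\lfloor\{L/(2a)\}^{1/\beta}\rfloor$. Let the other predictors be independent uniform variables, independent of $(X_1,Y)$.

The integral of $\cos(2\pi\nu u)$ over any interval has modulus at most $1/\nu$. With probability tending to one, the grid of mesh $n^{-3}$ separates all the $U_i$. Bernstein's inequality over intervals with endpoints on this grid, together with (A.12), then bounds every block sum of $\cos(2\pi\nu U_i)$ by $n/\nu+C\sqrt{n\log n/S}$. Using (A.11),
$$\sup_xQ(x)\lesssim a^2(nK^3/\nu^2+K^2\log n)\lesssim c^{1+1/\beta}\Delta+o(\Delta).$$
Lemma 4 with $t=\log n$ gives $Z_1\le Cc^{1+1/\beta}\Delta+o(\Delta)$, with probability tending to one.

It remains to bound the null tail from below. We use a random sign mixture, as in Ingster & Suslina (2003). Put $k=\lfloor K/100\rfloor$ and $\alpha^2=\sqrt{k\log p}/n$. For $\xi\in\{-1,1\}^k$, let
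$$h_\xi(u)=\xi_{\lceil ku\rceil}\sin(2\pi ku),$$
and consider the copula density $1+\alpha h_\xi(u)(1-2x)$.

For $S>K/2$, (A.12) shows that $h_\xi$ oscillates by at most $12\pi k/K<0.38$ on each block. The empirical variance of the $h_\xi(U_i)$ tends to $1/2$ in probability, uniformly in $\xi$. So the variance between blocks is at least $1/4$, and
$$Q(x)\ge nK\alpha^2x^2(1-x)^2/8 .$$
Also $r(x)\le\alpha^2$ and $nK\alpha^2\asymp\Delta$. Lemma 4 with $t=\log n$ gives a constant $c_2>0$ such that $\mathbb P_\xi(Z\ge c_2\Delta)\to1$ uniformly in $\xi$.

Let $\Lambda$ be the likelihood ratio of the uniform mixture of these sample laws with respect to the independence law $\mathbb P_0$. With $\xi'$ an independent copy of $\xi$,
$$\mathbb E_0\Lambda^2=\mathbb E\Big(1+\frac{\alpha^2}{6k}\sum_{l=1}^k\xi_l\xi'_l\Big)^n\le\exp\Big(\frac{n^2\alpha^4}{72k}\Big)=p^{1/72}.$$
By Cauchy–Schwarz, $\mathbb P_0(Z\ge c_2\Delta)\ge p^{-1/72}/4$ for large $n$.

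The $p-1$ inactive statistics are independent with this null law, and $\log n=o(\log p)$. So more than $n$ of them reach $c_2\Delta$, with probability tending to one. Choosing $c$ with $Cc^{1+1/\beta}<c_2/2$ completes the proof. ∎

## References

Auddy, A., Deb, N., & Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. *Bernoulli* **30**, 1640–1668.

Azadkia, M., & Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.

Boca, F. P., & Radziwiłł, M. (2020). Limiting distribution of eigenvalues in the large sieve matrix. *J. Eur. Math. Soc.* **22**, 2287–2329.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Am. Statist. Assoc.* **116**, 2009–2022.

Cook, R. D., & Zhang, X. (2014). Fused estimators of the central subspace in sufficient dimension reduction. *J. Am. Statist. Assoc.* **109**, 815–827.

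Cui, H., Li, R., & Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *J. Am. Statist. Assoc.* **110**, 630–641.

Cui, H., & Zhong, W. (2018). A distribution-free test of independence and its application to variable selection. arXiv:1801.10559.

Dette, H., Siburg, K. F., & Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Statist.* **40**, 21–41.

Duffin, R. J., & Schaeffer, A. C. (1941). Khintchine's problem in metric Diophantine approximation. *Duke Math. J.* **8**, 243–255.

Fan, J., & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B* **70**, 849–911.

Gallagher, P. X. (1967). The large sieve. *Mathematika* **14**, 14–20.

Halberstam, H., & Richert, H.-E. (1974). *Sieve Methods*. Academic Press.

Hall, R. R. (1970). A note on Farey series. *J. London Math. Soc. (2)* **2**, 139–148.

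Hardy, G. H., & Wright, E. M. (2008). *An Introduction to the Theory of Numbers*, 6th ed. Oxford University Press.

Heller, R., Heller, Y., Kaufman, S., Brill, B., & Gorfine, M. (2016). Consistent distribution-free K-sample and independence tests for univariate random variables. *J. Mach. Learn. Res.* **17**(29), 1–54.

Ingster, Yu. I., & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lin, Z., & Han, F. (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika* **110**, 283–299.

Mai, Q., & Zou, H. (2015). The fused Kolmogorov filter: a nonparametric model-free screening method. *Ann. Statist.* **43**, 1471–1497.

Ngou, M. H., Li, Y., Lin, Z., & Cai, Z. (2026). BRACE: blockwise rank aggregation for correlation estimation. arXiv:2609.28269.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**(82), 1–9.

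Vaidyanathan, P. P., & Pal, P. (2011). Sparse sensing with co-prime samplers and arrays. *IEEE Trans. Signal Process.* **59**, 573–586.

Yan, X.-D., & Tang, N.-S. (2016). Fused mean-variance filter for feature screening. arXiv:1612.08363.
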